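# Sharp asymptotics for the one-way classical simulation of a noiseless quantum channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected amount of one-way classical communication needed to simulate exactly, with shared randomness, the preparation, noiseless transmission and measurement of an $N$-dimensional quantum state. For measurements with at most $m$ outcomes, $2\le m\le N$, we prove that this cost is $N[m\log m-(m-1)\log(m-1)]$, up to an error $\sqrt N(\log N)^{O(1)}$ that is uniform in $m$. The same formula holds per copy in a parallel simulation, and its value at $m=N$ also covers arbitrary POVMs. Up to this error, $q$ qubits cost $(q+\log_2e)2^q$ bits with general measurements and $2^{q+1}$ bits with two-outcome measurements. In high dimension, the bound $\frac12N\log N$ proposed by Montina and Wolf therefore holds for general measurements, but fails in the two-outcome setting in which it was conditionally derived.

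## I. Introduction

A natural measure of the power of a quantum channel is the number of classical bits that can replace it [1]. Montina, Pfaffhauser and Wolf [2] expressed this *communication complexity* through the minimization of a mutual information. Montina and Wolf [3] found the dual problem and the optimality conditions, and applied them to a noiseless channel of dimension $N$ followed by a rank-1 two-outcome measurement. Their unconditional lower bound saturates at about 7 bits. Under two additional hypotheses, they obtained the bound $\frac12N\log N$.

Two bits suffice for a qubit with projective measurements [4], whereas no message of bounded length suffices for $N\ge4$ [5]. In expectation, $O(N\log N)$ bits suffice with two-way communication [6]. Castellano, Sekatski and Brunner [7] recently gave a one-way protocol with expected cost $3N\log N+O(N)$.

Lower bounds linear in $N$ have long been known [8]. In particular, Montina [9] showed that the complex double-cap conjecture implies a bound of $N-1$ bits. The real conjecture has since been proved by Ibiapina *et al.* [10]. According to Ref. [11], the complex version is proved in Ref. [12], a preprint on the classical cost of a quantum state that we know only through that account.

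In this paper, we determine the one-way cost up to a sublinear error, for every number of outcomes. For general measurements, this fixes both the coefficient of $N\log N$ and the coefficient of $N$.

Alice is given a unit vector $\psi\in\mathbb C^N$, and Bob a POVM $\mathcal M=\{E_k\}$ with finitely many outcomes. They share randomness independent of their inputs. Alice sends one prefix-free message, and Bob must output $k$ with probability $\langle\psi|E_k|\psi\rangle$. All maps are assumed jointly measurable. The cost is the expected message length, maximized over $\psi$. Logarithms are natural, so a bit counts as $\log2$.

We denote by $\mathcal C_{ch}(N,m)$ the infimal cost for POVMs with at most $m$ outcomes. We denote by $\mathcal C^{asym}_{ch}(N,m)\le\mathcal C_{ch}(N,m)$ the infimal cost per copy in a parallel simulation of many copies.

**Definition.** A *model* for a class of measurements is a channel $\rho(d\Lambda|\psi)$, together with response probabilities $\xi(k|\Lambda,\mathcal M)$, such that
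$$\int\xi(k|\Lambda,\mathcal M)\,\rho(d\Lambda|\psi)=\langle\psi|E_k|\psi\rangle .$$
Its information $\mathcal I$ is the mutual information $I(\psi;\Lambda)$ for uniformly distributed $\psi$.

As in Refs. [2, 13], a protocol gives a model in which $\Lambda$ consists of the message and the shared randomness, and its cost is at least $\mathcal I$. In a parallel simulation with independent uniform inputs, the cost is at least $\sum_iI(\psi_i;\Lambda)$. Each channel $\psi_i\to\Lambda$ is a model once the other measurements are fixed. Thus, a lower bound on $\mathcal I$ for all models is a lower bound on $\mathcal C^{asym}_{ch}$.

Let
$$h(m)=m\log m-(m-1)\log(m-1).$$

**Theorem 1.** There is an absolute constant $c$ such that, for $N\ge3$ and $2\le m\le N$,
$$\mathcal C^{asym}_{ch}(N,m)\ge Nh(m)-c\sqrt N(\log N)^c,\tag{1}$$
$$\mathcal C_{ch}(N,m)\le Nh(m)+c\left(\sqrt{N/m}+\log N\right).\tag{2}$$
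Ineq. (1) holds even if Bob only uses projective measurements consisting of $m-1$ rank-1 events and their complement. For $m=N$, Ineq. (2) holds for POVMs with any finite number of outcomes.

The entropic cost used in Refs. [2, 3] lies between $\mathcal I$ and the expected length, so it obeys the same bounds. Since $h(2)=2\log2$ and $Nh(N)=N\log N+N+O(1)$, we have the following.

**Corollary 1.** Up to an error $\sqrt N(\log N)^{O(1)}$, both communication complexities are equal to

(a) $N\log N+N$, for measurements in orthonormal bases and for general POVMs;

(b) $2N\log2$, for rank-1 two-outcome measurements and for general two-outcome POVMs.

We prove Ineq. (2) in Sec. II. Section III establishes a geometric estimate, from which Ineq. (1) follows in Sec. IV.

## II. Upper bound

In our model, $\Lambda$ is a random ball containing $\psi$. This is reminiscent of the Kochen–Specker model [14], and a random precision is also used in Refs. [6, 7]. The new ingredient is a wave operator that generates the response probabilities. We first derive a reconstruction formula, then prove positivity, and finally evaluate the cost.

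### A. A reconstruction formula

For functions of $x\in\mathbb C^N=\mathbb R^{2N}$ and $u>0$, define
$$\Box F=uF_{uu}-(N-1)F_u-\tfrac14\nabla^2F,\qquad \Gamma(f,g)=uf_ug_u-\tfrac14\nabla f\cdot\nabla g .$$
Then $\Box(fg)=f\Box g+g\Box f+2\Gamma(f,g)$. If $f=\langle x|V|x\rangle-vu$ and $f'=\langle x|V'|x\rangle-v'u$, with $V,V'$ Hermitian, then
$$\Box f=(N-1)v-\operatorname{tr}V,\qquad\Gamma(f,f')=uvv'-\operatorname{Re}\langle Vx|V'x\rangle.\tag{3}$$
Let $\omega_N=\pi^N/N!$ be the volume of the unit ball, and let $\mathcal K_\psi=\{(x,u):|x-\psi|^2<u\}$. The next lemma is the adjoint form of the Euler–Poisson–Darboux equation for means over balls.

**Lemma 1.** Let $F$ be continuous for $u\ge0$, have bounded weak derivative $F_u$, and vanish for $|x|^2\le2u$. Suppose that, on $u>0$, the distribution $\Box F$ is a nonnegative measure with no mass on the boundary of $\mathcal K_\psi$. Then
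$$\int_{\mathcal K_\psi}\frac{\Box F}{N\omega_Nu^N}=F(\psi,0).\tag{4}$$

*Proof.* First let $F$ be smooth. Let $f(u)$ be the mean of $F(\cdot,u)$ over the sphere $|x-\psi|^2=u$, and let $g(u)$ be $u$ times the mean of $F_u$ over the enclosed ball. The divergence theorem gives
$$f'=\langle F_u\rangle_{\rm sphere}+\tfrac1{4N}\langle\nabla^2F\rangle_{\rm ball},\qquad g'=N\langle F_u\rangle_{\rm sphere}+\langle uF_{uu}-(N-1)F_u\rangle_{\rm ball}.$$
Hence $\langle\Box F\rangle_{\rm ball}=g'-Nf'$. Both $f$ and $g$ vanish for large $u$. The part $u>u_0$ of the integral in Eq. (4) is therefore
$$f(u_0)-g(u_0)/N=f(u_0)+O(u_0\|F_u\|_\infty).$$
By mollification, this estimate holds for general $F$ and almost every $u_0$. Let $u_0\to0$. $\square$

### B. The model

Set
$$\Delta=20\sqrt{m/N},\qquad M=m+\Delta,\qquad S=|x|^2-Mu,$$
and write $y_+=\max(y,0)$. By Eq. (3),
$$\Box S_+=[(N-1)M-N]\,1_{S>0}+M(M-1)u\,\delta(S)\ge0.\tag{5}$$
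Let $\sigma=\Box S_+/(N\omega_Nu^N)$. We take $\Lambda=(x,u)$ and define $\rho(\cdot|\psi)$ as the restriction of $\sigma$ to $\mathcal K_\psi$. By Lemma 1, this is a probability measure.

**Lemma 2.** With suitable responses, this channel is a model for all POVMs with at most $m$ outcomes. If $m=N$, it is a model for all POVMs.

*Proof.* Subtracting the smallest eigenvalue from each effect writes the POVM as a mixture of a state-independent random outcome and a POVM with singular effects. It suffices to treat the latter.

By the spectral theorem, a singular effect $E_k$ is a positive combination of projectors of rank at most $N-1$, with total weight $\|E_k\|$. The sum $\sum_k\|E_k\|$ is bounded both by the number of outcomes and by $N$. Up to classical postprocessing, we may thus assume that the effects are $e_jP_j$, where the $P_j$ are distinct projectors of rank at most $N-1$ and $\sum_je_j\le m$.

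Define
$$g_j=|P_jx|^2-u,\qquad G_j=e_j(g_j)_+,\qquad G=\sum_jG_j .$$
Then
$$G\ge|x|^2-mu=S+\Delta u.\tag{6}$$
Put $T=S/G$ where $S>0$ and $T=0$ elsewhere, so that $0\le T\le1$. The functions $F_j=TG_j$ satisfy
$$\sum_jF_j=S_+,\qquad F_j(\psi,0)=e_j|P_j\psi|^2.$$
We claim that $\Box F_j\ge0$.

By Eq. (6), near $\{S\ge0\}$ the function $F_j$ is a smooth function of $S_+$ and the $(g_l)_+$. The surfaces $S=0$ and $g_l=0$ are graphs of distinct quadratic forms, so their intersections have zero surface measure. The chain rule, justified by smoothing $y_+$, shows that the singular part of $\Box F_j$ consists of terms proportional to $\Gamma(g_l,g_l)\delta(g_l)$ and of the term $(G_j/G)\Gamma(S,S)\delta(S)$. The former vanish, because $\Gamma(g_l,g_l)=-g_l$. The latter equals $(G_j/G)M(M-1)u\,\delta(S)\ge0$.

It remains to consider a point with $S>0$, $g_j>0$ and all $g_l\ne0$. At this point, define
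$$E=\sum_{g_l>0}e_lP_l,\qquad \bar e=\sum_{g_l>0}e_l,\qquad V=1-TE,\qquad v=M-T\bar e .$$
We have $V=\sum_lc_le_lP_l$ with $c_l\in\{1,1-T\}$, and $v\ge\Delta+\sum_lc_le_l$. Thus $0\le V\le1$ and $v\ge(1+\Delta)\|V\|$. Also, $\langle x|V|x\rangle-vu=S-TG=0$. Consequently,
$$\operatorname{tr}V\le\frac{Nv}{1+\Delta},\qquad|Vx|\le v\sqrt u .$$
Using $G\,dT=dS-T\,dG$, Eqs. (3) and (6), and $EV\ge0$, we get
$$G\,\Gamma(G_j,T)\ge e_jv\left(u-\sqrt u\,|P_jx|\right)\ge-\tfrac12vG_j,$$
$$G\,\Gamma(G,T)=u\bar ev-\langle x|EV|x\rangle\le mvG/\Delta .$$
The product rule for $S=GT$ gives
$$G\,\Box T=(N-1)v-\operatorname{tr}V-2\Gamma(G,T).$$
Finally, $\Box G_j=e_j(N-1-\operatorname{rank}P_j)\ge0$. Therefore
$$\Box F_j\ge G_j\Box T+2\Gamma(G_j,T)\ge\frac{vG_j}{G}\left[\frac{N\Delta}{1+\Delta}-\frac{2m}\Delta-2\right].$$
The bracket is at least $(\frac{20}{21}-\frac1{10})\sqrt{mN}-2$, which is positive because $mN\ge6$. This proves the claim.

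Let $\xi(j|\Lambda,\mathcal M)$ be the density of $\Box F_j$ with respect to $\Box S_+$. These responses are nonnegative, sum to one, and do not depend on $\psi$. The derivative $\partial_uF_j$ is either zero or $-Te_j-vG_j/G$, so it is bounded. Lemma 1 applied to $F_j$ gives the quantum probabilities. $\square$

### C. Communication cost

**Theorem 2.** For the above model, there is a probability measure $Q$ such that the relative entropy satisfies
$$D_{\rm KL}\big(\rho(\cdot|\psi)\,\|\,Q\big)\le Nh(M)+\log(16N)\quad\text{for every }\psi .$$

*Proof.* On the support of $\rho(\cdot|\psi)$ we have $|x-\psi|^2\le|x|^2/2$, and hence $|x|\le4$. Take
$$Q=Z^{-1}(u/|x|^2)^N\,1_{|x|\le4}\,\sigma .$$
Eq. (5) gives $\int\Box S_+\,du\le N|x|^2$, so
$$Z\le\omega_N^{-1}\int_{|x|\le4}|x|^{2-2N}dx=16N .$$
The relative entropy is $\log Z+N\,\mathbb E\log(|x|^2/u)$.

For $z>M$, apply Lemma 1 to $(|x|^2-zu)_+$ and drop the surface term. Comparison with Eq. (5) gives
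$$\Pr(|x|^2/u>z)\le\frac{(N-1)M-N}{(N-1)z-N}\le\frac{M-1}{z-1}.$$
Thus
$$\mathbb E\log\frac{|x|^2}u\le\log M+\int_M^\infty\frac{M-1}{z(z-1)}\,dz=h(M).\qquad\square$$

We convert the model into a protocol as in Ref. [13], using the following result of Harsha *et al.* [15], in the form for general spaces due to Li and El Gamal [16]. With shared randomness depending only on $Q$, a sender who knows a law $P\ll Q$ can choose an index $K$ in a shared sequence of samples so that the chosen sample has law $P$ and $\mathbb E\log K\le D_{\rm KL}(P\|Q)+O(1)$.

With a universal prefix code for $K$, the expected length is at most $Nh(M)+O(\log N)$. Since $h$ is concave and $h'(m)\le2/m$, we have $Nh(M)\le Nh(m)+40\sqrt{N/m}$. This proves Ineq. (2).

## III. Sets without orthogonal pairs

Bob can never announce an event that is orthogonal to Alice's state. As observed in Refs. [3, 9], this limits the volume of the states compatible with a given $\Lambda$. In this section, we bound that volume in terms of the overlaps at which Bob does announce events. We begin with the cap inequality, then solve a Euclidean version of the problem, and finally return to projective space.

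Put $n=N-1$, and let $\mu$ be the invariant probability measure on the rays of $\mathbb C^N$. For fixed $\psi$, the overlap $s=|\langle\phi|\psi\rangle|^2$ has density $n(1-s)^{n-1}$.

A pair $(A,\Omega)$ of measurable sets of rays is *avoiding* if a uniformly random orthogonal pair lies in $A\times\Omega$ with probability zero. For every invertible $g$, the pair $(gA,(g^\dagger)^{-1}\Omega)$ is then also avoiding, since this transformation is a diffeomorphism of the manifold of orthogonal pairs.

### A. The cap inequality

The next lemma is the complex analogue of the inequality of Ibiapina *et al.* [10]; see also Refs. [11, 12]. We claim no novelty for it. For completeness, we prove the two-set form that we need by the variational method of Ref. [10].

**Lemma 3.** If $N\ge3$ and $(A,\Omega)$ is avoiding, then $\mu(A)^{1/n}+\mu(\Omega)^{1/n}\le1$.

*Proof.* The operator $\mathcal R$ that averages a function over $\psi^\perp$ has eigenvalue $(-1)^k/\binom{k+n-1}{k}$ on the $k$-th space of harmonics. It is therefore compact. Hence $(\int f_1)^{1/n}+(\int f_2)^{1/n}$ attains its maximum over functions $0\le f_i\le1$ with $\langle f_1,\mathcal Rf_2\rangle=0$. Passing to the sets $\{f_i>0\}$ gives a maximizing avoiding pair $(A,\Omega)$. Suppose that the maximum exceeds 1. Then both measures lie in $(0,1)$.

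Define
$$a(g)=\mu(gA)=\int_A\frac{|\det g|^2}{|g\psi|^{2N}}\,d\mu,\qquad b(g)=\mu\big((g^\dagger)^{-1}\Omega\big).$$
These functions are real analytic and invariant under left multiplication by unitaries. The function $\Phi=a^{1/n}+b^{1/n}$ is maximal at $g=1$.

For Hermitian $Y$, let $\partial_Y$ be the derivative along $e^{\tau Y/2}g$. Writing $\langle Y\rangle=\langle\psi|Y|\psi\rangle$, we have
$$\partial_Ya=\int_{gA}(\operatorname{tr}Y-N\langle Y\rangle)\,d\mu,$$
$$\partial_Y^2a=\int_{gA}\left[(\operatorname{tr}Y-N\langle Y\rangle)^2+N\langle Y\rangle^2-N\langle Y^2\rangle\right]d\mu .$$
The corresponding formulas for $b$ have $-Y$ in place of $Y$.

Fix a unit vector $\chi$. Put $P=|\chi\rangle\langle\chi|$ and $Y_e=|\chi\rangle\langle e|+|e\rangle\langle\chi|$, where $e$ runs over a real orthonormal basis of $\chi^\perp$. With $s=\langle P\rangle$, we have $\sum_e\langle Y_e\rangle^2=4s(1-s)$ and $\sum_e\langle Y_e^2\rangle=2ns+2(1-s)$. For $\mathcal L=\partial_P^2+\frac14\sum_e\partial_{Y_e}^2$, substitution gives
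$$\mathcal La=-\tfrac{n-1}2\,\partial_Pa,\qquad\mathcal Lb=\tfrac{n-1}2\,\partial_Pb.\tag{7}$$

We first show that $da(1)\ne0$. Otherwise, $db(1)=0$ as well. Put $\tilde a=a(1)^{1/n-1}[a-a(1)]$, define $\tilde b$ likewise, and let $w=\tilde a+\tilde b$. The function $a$ is not constant, because dilating around a density point of $A$ makes it tend to 1. Let $k\ge2$ be the smaller of the orders of vanishing of $\tilde a$ and $\tilde b$ at 1.

Maximality gives $w\le O(|g-1|^{2k})$. On the other hand, the average of $w(UgU^\dagger)$ over unitaries $U$ is zero. A lowest Taylor term of $w$ of degree below $2k$ would thus be nonpositive with zero average on every orbit, which is impossible. Hence $w$ vanishes to order at least $2k$, and $\tilde a$ to order exactly $k$.

By Eq. (7), $\mathcal Lw=\frac{n-1}2\partial_P(w-2\tilde a)$. Every $\partial_P\tilde a$ therefore vanishes to order at least $2k-2$. The projectors $P$ span the Hermitian matrices, so $\tilde a$ vanishes to order at least $2k-1>k$, a contradiction.

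The traceless matrix $\int_A(N|\psi\rangle\langle\psi|-1)\,d\mu$ is thus nonzero. Choose $\chi$ to be an eigenvector with positive eigenvalue. At $g=1$, all $\partial_{Y_e}a$ vanish, and so do all $\partial_{Y_e}b$ by stationarity.

Let $\alpha$ and $\beta$ be the averages of $Ns-1$ over $A$ and $\Omega$. Stationarity gives $a^{1/n}\alpha=b^{1/n}\beta=\kappa>0$. At fixed measure, these averages are largest for a cap around $\chi$, so $\alpha\le n(1-a^{1/n})$ and $\beta\le n(1-b^{1/n})$. By Eq. (7),
$$\mathcal L\Phi=\frac{(n-1)\kappa}n\left(1-\frac{\alpha+\beta}n\right)\ge\frac{(n-1)\kappa}n(\Phi-1)>0 .$$
This is impossible at a maximum. $\square$

### B. Hyperplanes close to a set

In the rest of this section, $N$ is sufficiently large and $L=\log N$. The letter $C$ denotes constants that may change from line to line and may depend on a fixed exponent $p$. A quantity is *negligible* if it decays faster than every power of $N$, uniformly in the other parameters. For a uniform unit vector $\theta\in\mathbb C^k$ and a fixed vector $y$, we will use
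$$\Pr\big(|\langle\theta|y\rangle|>r|y|\big)\le e^{-(k-1)r^2}.\tag{8}$$

Write $\psi\propto(1,x)$ with $x\in\mathbb C^n$, and $\phi\propto(-\bar z,\theta)$ with $|\theta|=1$. We identify $\psi$ with the point $x$, and $\phi$ with the complex hyperplane $H=\{x:\langle\theta|x\rangle=z\}$. Let $dH=d\theta\,d^2z/\pi$, with $d\theta$ normalized. Then
$$d\mu(\psi)=\frac{dx}{\omega_n(1+|x|^2)^N},\qquad d\mu(\phi)=\frac{n\,dH}{(1+|z|^2)^N}.\tag{9}$$
Avoidance means that, for almost every $(x,\theta)$ with $x\in A$, the hyperplane through $x$ with normal $\theta$ is not in $\Omega$. It is preserved by translations and dilations.

Let $B(x,R)$ denote a closed ball. Let $\operatorname{vr}(A)=(|A|/\omega_n)^{1/2n}$ be the radius of a ball with the volume of $A$, and put
$$W(x,r)=\int_\Omega1[\operatorname{dist}(x,H)\le r]\,dH .$$

**Lemma 4.** Let $(A,\Omega)$ be avoiding, $r,R>0$ and $\lambda\ge1$. If $W(x,r)>R^2e^{-\lambda}$, then
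$$\operatorname{vr}\big(A\cap B(x,R)\big)<r+4R\sqrt{\lambda/n}.$$

*Proof.* Denote the left-hand side by $v\le R$, and suppose that $v-r\ge4R\sqrt{\lambda/n}$. Apply the map $y\mapsto\sqrt\gamma\,(y-x)$, with $\gamma=\sqrt{\lambda/n}/(vR)$. By Eq. (9), the transformed sets satisfy
$$\mu(A)^{1/n}\ge\gamma v^2(1+\gamma R^2)^{-N/n}\ge\gamma v^2(1-2\gamma R^2),\qquad\mu(\Omega)\ge n\gamma W(x,r)e^{-N\gamma r^2}.$$
Lemma 3 gives $\mu(\Omega)\le\exp[-n\mu(A)^{1/n}]$. Since $Nr^2-nv^2\le vR-nv(v-r)$, we obtain
$$\log[n\gamma W(x,r)]\le\gamma(Nr^2-nv^2)+2n\gamma^2v^2R^2\le\sqrt{\lambda/n}-4\lambda+2\lambda\le-\lambda .$$
As $n\gamma\ge R^{-2}$, this contradicts the hypothesis. $\square$

Lemma 4 is accurate when $R$ is not much larger than $r$. To handle widely spread sets, we show that their projections have almost no holes. The argument combines the Fourier approach to projections [17] with a Remez inequality. A related sampling theorem on the sphere was proved by Klartag and Regev [18].

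We use Lemma 1 of Kovrijkine [19] in the following form. If $\varphi$ is entire, $\varphi(0)=1$, and $|\varphi(\tau)|\le M_0$ for $|\tau|\le4$, then every $\mathcal E\subset[0,1]$ of positive measure satisfies
$$1\le(C_0/|\mathcal E|)^{\log_2M_0}\sup_{\mathcal E}|\varphi|,\tag{10}$$
where $C_0\ge1$ is absolute.

**Lemma 5.** Fix $p\ge1$, and let $1\le R\le n^p$, $n^{1/4}\le D\le n$ and $1\le k\le L^2$. Let $\nu$ be the uniform distribution on a set $\Sigma\subset B(x_0,LR)$ with $\operatorname{vr}(\Sigma)\ge n^{-p}$. Suppose that $\nu(B(x,R))\le e^{-D}$ for all $x\in\Sigma$. Let $f_\theta$ be the planar density of $\langle\theta|X-x_0\rangle$ for $X\sim\nu$, and put $\ell=(R/k)\sqrt{D/n}$. Then, outside a negligible set of directions $\theta$,
$$\operatorname{area}\{|z|\le\ell:\ f_\theta(z)\le e^{-D}\}\le C_1e^{-k/240}\ell^2,$$
where $C_1$ is absolute.

*Proof.* Let $g=|g|\theta$ be a standard complex Gaussian vector, and let $X,X'$ be independent with law $\nu$. The characteristic function $\hat f_\theta$ satisfies
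$$\mathbb E_g\big|\hat f_\theta(|g|\zeta)\big|^2=\mathbb E\,e^{-|\zeta|^2|X-X'|^2/4}.$$
For $|\zeta|\ge2\sqrt D/R$, the right-hand side is at most $2e^{-D}$. For every $\zeta\ne0$, it is also at most
$$|\Sigma|^{-1}(4\pi/|\zeta|^2)^n\le(4n^{2p+1}/|\zeta|^2)^n .$$
Take square roots and integrate over $|\zeta|\ge2\sqrt D/R$, using the second bound for $|\zeta|\ge2e\,n^{p+1/2}$. The result is at most $n^Ce^{-D/2}$.

The event $|g|^2\le4n$ is independent of $\theta$ and has probability at least $3/4$. Rescaling $\zeta$ therefore gives
$$\mathbb E_\theta\int_{|\zeta|>\zeta_0}|\hat f_\theta(\zeta)|\,d^2\zeta\le n^Ce^{-D/2},\qquad\zeta_0=4\sqrt{nD}/R .$$
By Markov's inequality, the integral is at most $e^{-D/4}$ outside a negligible set of directions. For the remaining directions, $f_\theta$ is almost everywhere within $e^{-D/4}$ of its low-frequency part $F$. The function $F$ extends from $\mathbb R^2$ to an entire function on $\mathbb C^2$, with $|F(y)|\le\zeta_0^2e^{\zeta_0|\operatorname{Im}y|}$.

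By Ineq. (8), the probability that $|\langle\theta|X-x_0\rangle|>\ell$ is at most $e^{-D/(2L^6)}$. Outside a further negligible set, half of the mass of $f_\theta$ thus lies in the disc $|z|\le\ell$. Hence $|F(z_0)|\ge n^{-C}$ at some point $z_0$ of this disc.

Let the area in the statement be $\gamma\ell^2>0$. By polar coordinates around $z_0$, there is a segment of length $2\ell$, starting at $z_0$, on a fraction at least $\gamma/(8\pi)$ of which $|F|\le2e^{-D/4}$. Parametrize it by $[0,1]$ and apply Ineq. (10) to $F/F(z_0)$. We can take $M_0=e^{33D/k}$, because $8\zeta_0\ell=32D/k$ and $n^C\le e^{D/k}$. This gives
$$1\le(8\pi C_0/\gamma)^{48D/k}e^{-D/5},$$
which is the claim with $C_1=8\pi C_0$. $\square$

We now combine the two lemmas across scales.

**Lemma 6.** Fix $p\ge1$. Let $(A,\Omega)$ be avoiding, with $\operatorname{diam}A\le n^p$ and $W(x,1)\ge n^{-p}$ for every $x\in A$. Then $\operatorname{vr}(A)\le1+L^C/\sqrt n$.

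*Proof.* We may assume that $\operatorname{vr}(A)>1$. Fix an absolute $k_0\ge1$ with $C_1e^{-k_0/240}\le1/10$, and put $R_j=(48k_0)^j$ for $j\ge0$.

Partition $A$ into $n^{Cn}$ pieces of diameter at most 1 and discard the light pieces. This shows that $|A\cap B(x,1)|\ge n^{-Cn}|A|$ on at least half of $A$. Only $O(L)$ of the radii $R_j$ are below the diameter of $A$. By pigeonholing, there are a set $A_1\subset A$ with $|A_1|\ge e^{-CL^2}|A|$, and nonincreasing integers $0\le T_j\le CnL$, such that
$$e^{-T_j}\le\frac{|A\cap B(x,R_j)|}{|A|}<e^{1-T_j}\qquad(x\in A_1).\tag{11}$$
Only $O(L)$ of the $T_j$ are nonzero. With $\tau_j=T_j/n$, we have
$$\operatorname{vr}\big(A\cap B(x,R_j)\big)\ge e^{-\tau_j/2}\operatorname{vr}(A)\qquad(x\in A_1).\tag{12}$$

Call an index $i\ge1$ *large* if $T_i-T_{i+1}\ge n^{1/3}$. For such an index, put
$$D_i=\min\{n,(T_i-T_{i+1})/2\},\qquad w_i=R_i\sqrt{D_i/n}.$$
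By Eq. (11) and Fubini's theorem, there is $y\in A$ such that $\Sigma=A_1\cap B(y,R_{i+1})$ has volume at least $e^{-T_{i+1}}|A_1|$. Its uniform distribution satisfies
$$\nu(B(x,R_i))\le e^{-T_i+T_{i+1}+CL^2}\le e^{-D_i}\qquad(x\in\Sigma).$$
Also, $\operatorname{vr}(\Sigma)\ge n^{-C}$. Lemma 5 thus applies, with a larger fixed exponent, to any $x_0\in\Sigma$, to $R=R_i$, and to any $D\in[n^{1/4},D_i]$. We use it twice.

First, we show that
$$w_i<L^2.\tag{13}$$
Otherwise, take $D=D_i$ and $k=L^2$, so that $1\le\ell\le n^p$. By avoidance, $f_\theta(z)=0$ for almost every hyperplane $\langle\theta|x-x_0\rangle=z$ in $\Omega$. Lemma 5 then makes $W(x_0,1)$ negligible, contrary to the hypothesis.

Second, we show that
$$\tau_{i-1}<1/4\quad\Longrightarrow\quad w_i\le4k_0\tau_{i-1}.\tag{14}$$
Take $k=k_0$, and choose $D\le D_i$ so that $\ell=\min\{1,w_i/k_0\}$. By Ineq. (13), $D\ge D_i/L^4\ge n^{1/4}$.

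For $|z|\le1$, the disc with center $\ell z/2$ and radius $\ell/4$ lies within distance $\ell$ of 0 and within distance $1-\ell/4$ of $z$. For nonexceptional $\theta$, it carries $f_\theta$-mass at least $(\pi/16-1/10)\ell^2e^{-D}$. Integrating over the hyperplanes counted by $W(x_0,1)$, we get
$$\int W(x,1-\ell/4)\,d\nu(x)\ge n^{-C}e^{-D}>R_{i-1}^2e^{-2D}.$$
Lemma 4 therefore applies at some $x\in A_1$, with $R=R_{i-1}$ and $\lambda=2D$. Together with Ineq. (12), it gives
$$1-\frac{\tau_{i-1}}2<1-\frac\ell4+4R_{i-1}\sqrt{2D/n}\le1-\frac\ell8 .$$
Hence $\ell<4\tau_{i-1}<1$, so $\ell=w_i/k_0$. This proves (14).

Let $j_0$ be the first index with $R_{j_0}\ge5L^2$. For a large index $i\ge j_0$, Ineq. (13) gives $D_i<n$, and so
$$\tau_i-\tau_{i+1}=2w_i^2/R_i^2 .$$
The differences at all other indices $i\ge j_0$ sum to at most $CLn^{-2/3}\le\frac12n^{-1/2}$. Summing over $i\ge j_0$ and using (13), we find $\tau_{j_0}<1/4$. Summing over $i>j$ and using (14), we then find
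$$\tau_{j+1}\le\tfrac12n^{-1/2}+\tfrac12\tau_j^2\le\max\{n^{-1/2},\tau_j^2\}\qquad(j\ge j_0).$$
After $\lceil\log_2L\rceil$ steps, we reach an index $j$ with $\tau_j\le n^{-1/2}$ and $R_j\le L^C$. Lemma 4, with $r=1$, $R=R_j$ and $\lambda=L^2$, and Ineq. (12) give
$$e^{-\tau_j/2}\operatorname{vr}(A)<1+4R_jL/\sqrt n .\qquad\square$$

### C. Sets with a prescribed overlap

Let $\eta=N^{-4}$. Denote by $\mu_t(\cdot|\psi)$ the law of the ray
$$\phi=\sqrt s\,\psi+\sqrt{1-s}\,\chi,$$
where $s$ is uniform in $[t-\eta,t]$ and $\chi$ is an independent uniform unit vector in $\psi^\perp$. On this window of overlaps,
$$d\mu=\eta\,n(1-s)^{n-1}d\mu_t\ge\eta(1-t)^nd\mu_t.\tag{15}$$

**Theorem 3.** Let $N$ be sufficiently large and $N^{-2}\le t\le1-1/N$. Let $(A,\Omega)$ be avoiding, with $\mu_t(\Omega|\psi)\ge N^{-3}$ for every $\psi\in A$. Then, for an absolute constant $C$,
$$\log\mu(A)\le N\log\frac t{1+t}+\sqrt N\,L^C .$$

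*Proof.* Assume that $\mu(A)>0$, and put $\epsilon=\sqrt{L/N}$.

*Case $t\ge\epsilon$.* We use rearrangement as in the treatment of restricted Minkowski sums by Szarek and Voiculescu [20]. Put $\alpha=\mu(A)^{1/N}$ and $\beta=\mu(\Omega)^{1/N}$. Let $X$ be uniform among the vectors with ray in $A$ and squared norm at most $t$. Let $Z$ be independent and uniform in the centered ball of squared radius $(1-t)(1+1/N)$. Let $\hat\Omega$ be the set of vectors with ray in $\Omega$ and norm at most 1.

With probability at least $\eta$, we have $|X|^2\ge t-\eta$. Given such an $X$, consider the vectors $y\in\hat\Omega$ with $|y|^2\ge1-\eta$ and $|\arg\langle X|y\rangle|\le\eta$, whose ray has overlap in $[t-\eta,t]$ with that of $X$. They satisfy
$$|y-X|^2\le1-t+C\eta\le(1-t)(1+1/N).$$
By Eq. (15), their volume is at least $N^{-C}\omega_N(1-t)^N$. Thus $\Pr(X+Z\in\hat\Omega)\ge N^{-C}$.

The Riesz inequality [21] states that $\iint1_{U_1}(x)1_{U_2}(y-x)1_{U_3}(y)\,dx\,dy$ does not decrease when each $U_i$ is replaced by a centered ball of the same volume. Hence
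$$\Pr(|X^*+Z|^2\le\beta)\ge N^{-C},$$
where $X^*$ is uniform in the centered ball of squared radius $t\alpha$.

Outside an event of smaller probability, $|X^*|^2\ge t\alpha-C\epsilon^2$ and $|Z|^2\ge1-t-C\epsilon^2$, and, by Ineq. (8), $|\langle X^*|Z\rangle|\le C\epsilon\sqrt{t\alpha}$. It follows that
$$\beta\ge1-t+t\alpha-C\epsilon^2-C\epsilon(t+\alpha).$$
Lemma 3 and the inequality $y^{N/n}\ge y-1/n$ on $[0,1]$ give $\alpha+\beta\le1+2/n$. Since $t\ge\epsilon$, we obtain $\alpha\le(1+C\epsilon)\,t/(1+t)$, as required.

*Case $t<\epsilon$.* Here $N\log(1+t)\le\sqrt{NL}$ and $|\log t|\le2L$. It is therefore enough to show that
$$\mu(A)\le t^ne^{\sqrt NL^C}.\tag{16}$$
Assume that $\mu(A)>t^n$. We first find a basis, and a subset $A'\subset A$ with $\mu(A')\ge N^{-C}\mu(A)$, on which the first coordinate $\psi_0$ satisfies
$$|\psi_0|^2\ge1/N,\qquad t(1-|\psi_0|^2)\le256\epsilon^2.\tag{17}$$

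If $t\le256\epsilon^2$, it suffices to sort the states by their largest coordinate. Otherwise, choose a maximal family of states $\psi^{(i)}\in A$ whose pairwise angles satisfy $t\sin^2\vartheta>128\epsilon^2$. If it has at most $N^8$ members, one of the caps $t\sin^2\vartheta\le128\epsilon^2$ around them provides $A'$, with its center as the first basis vector.

Suppose that the family is larger, and keep $N^8$ members. Let $\phi\sim\mu_t(\cdot|\psi^{(i)})$. By Ineq. (8), with probability at least $1-N^{-4}$,
$$|\langle\phi|\psi^{(l)}\rangle|\le\sqrt s\cos\vartheta_{il}+4\epsilon\sin\vartheta_{il}<\sqrt s\qquad\text{for all }l\ne i,$$
where we used $s\ge t/2$. Let $\Omega_i$ be the part of $\Omega$ that is strictly closer to $\psi^{(i)}$ than to the other members. These sets are disjoint, and $\mu_t(\Omega_i|\psi^{(i)})\ge N^{-3}/2$. Eq. (15) gives $\mu(\Omega)\ge(1-t)^n$. Lemma 3 then gives $\mu(A)\le t^n$, which was excluded. Thus $A'$ exists.

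At the price of another polynomial factor, we may assume that $\kappa\le|\psi_0|^2\le\kappa(1+1/N)$ on $A'$, for some $\kappa\in[1/N,1]$.

Let $\psi\in A'$ and $\phi\sim\mu_t(\cdot|\psi)$. With probability at least $1-N^{-4}$,
$$\big||\phi_0|-\sqrt s\,|\psi_0|\big|\le4\epsilon\sqrt{1-|\psi_0|^2}.$$
By Ineqs. (17), this implies $|\phi_0|^2=s+O(\epsilon^2)$. On this event, Eqs. (9) and (15) give
$$\operatorname{dist}(x,H)^2=\frac{s}{|\psi_0|^2(1-|\phi_0|^2)}\le\frac{t(1+C\epsilon)}\kappa\equiv r^2,$$
$$\frac{dH}{d\mu_t}=\frac{\eta(1-s)^{n-1}}{(1-|\phi_0|^2)^N}\ge N^{-C}.$$
Hence $W(x,r)\ge N^{-C}$ on $A'$. Moreover, $|x|^2\le N$ on $A'$, and $N^{-2}\le r^2\le2N$. After a dilation by $1/r$, Lemma 6 gives $\operatorname{vr}(A')\le r(1+L^C/\sqrt n)$. Finally, Eq. (9) gives $\mu(A')\le e\,\kappa^N\operatorname{vr}(A')^{2n}$, and Ineq. (16) follows. $\square$

## IV. Lower bound

We now prove Ineq. (1). By enlarging $c$, we may assume that $N$ is large. As explained in the Introduction, it suffices to bound the information of a model.

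**Theorem 4.** Let $N$ be sufficiently large and $2\le m\le N$. Every model for the measurements consisting of $m-1$ orthogonal rank-1 events $\phi_1,\dots,\phi_{m-1}$ and their complement satisfies
$$\mathcal I\ge Nh(m)-\sqrt N(\log N)^C,$$
where $C$ is absolute.

*Proof.* We may assume that $\mathcal I<\infty$. Then $\psi$ has a posterior density $\rho(\psi|\Lambda)$ with respect to $\mu$. Let $A_\Lambda$ be the set where this density is positive.

For $i<m$, let $\bar\xi_i(\phi,\Lambda)$ be the average of $\xi(i|\Lambda,\mathcal M)$ over Haar-random measurements with $\phi_i=\phi$. Put
$$\Omega_\Lambda=\Big\{\phi:\sum_{i<m}\bar\xi_i(\phi,\Lambda)>0\Big\}.$$
An event orthogonal to $\psi$ has probability zero. By Fubini's theorem, $(A_\Lambda,\Omega_\Lambda)$ is therefore avoiding for almost every $\Lambda$. By construction, for each $\Lambda$,
$$\xi(i|\Lambda,\mathcal M)\le1_{\Omega_\Lambda}(\phi_i)\quad\text{for Haar-almost every }\mathcal M.\tag{18}$$

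Set $t_j=j/[N(m-1)]$ for $1\le j<N$. Let $J=J(\psi,\Lambda)$ be the least $j$ with $\mu_{t_j}(\Omega_\Lambda|\psi)\ge N^{-3}$, and put $J=N$ if there is none.

Fix $j<N$. Given $\psi$, and independently of $\Lambda$, draw $s_1,\dots,s_{m-1}$ independently and uniformly from $[t_j-\eta,t_j]$. Then draw $\mathcal M$ from the Haar measure conditioned on $|\langle\phi_i|\psi\rangle|^2=s_i$. Each $\phi_i$ has law $\mu_{t_j}(\cdot|\psi)$.

Under the Haar measure, the overlaps have a density proportional to $(1-\sum_is_i)^{N-m}$. This is positive here, since $\sum_is_i\le j/N<1$. The law of $\mathcal M$ is thus absolutely continuous, and Ineq. (18) applies. Computing the probability of the first $m-1$ outcomes, we get
$$(m-1)(t_j-\eta)\le\Pr(J\le j)+(m-1)N^{-3}.$$
Hence
$$\Pr(J\le j)\ge(j-1)/N.\tag{19}$$

Let $A_{\Lambda,j}=\{\psi\in A_\Lambda:J(\psi,\Lambda)=j\}$. The log-sum inequality, applied to this partition into $N$ parts, gives
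$$\mathcal I\ge\mathbb E\left[-\log\mu(A_{\Lambda,J})\right]-\log N .$$
For $j<N$, Theorem 3 applies to $(A_{\Lambda,j},\Omega_\Lambda)$ with $t=t_j$. For $j=N$, we use $\mu(A_{\Lambda,N})\le1$. Since $\log(1+1/t_j)$ is positive and decreasing in $j$, Ineq. (19) yields
$$\mathcal I\ge\sum_{j=2}^{N-1}\log\left(1+\frac1{t_j}\right)-\sqrt N\,L^C .$$
The sum is at least
$$N\int_{2/N}^1\log\left(1+\frac{m-1}y\right)dy=Nh(m)-O(\log N),$$
because the integral over $[0,1]$ is $h(m)$. $\square$

This completes the proof of Theorem 1.

## V. Conclusion

We have shown that the exact one-way simulation of a noiseless channel, followed by a measurement with at most $m\le N$ outcomes, has expected cost $Nh(m)$ up to an error $\sqrt N(\log N)^{O(1)}$. The two bounds reflect the same mechanism. With probability about $(m-1)t$, Bob must know enough to announce an event of overlap $t$, and this requires about $N\log(1+1/t)$ nats.

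For two outcomes the cost is linear in $N$, so the assumptions leading to $\frac12N\log N$ in Ref. [3] cannot all hold in high dimension. The logarithmic factor comes instead from the number of outcomes, and the cost reaches $N\log N+N$ for complete bases.

Our lower bound is informative only for large $N$, and it does not cover two-way protocols. The true order of the remainder is left open.

## References

[1] H. Buhrman, R. Cleve, S. Massar, and R. de Wolf, Rev. Mod. Phys. **82**, 665 (2010).

[2] A. Montina, M. Pfaffhauser, and S. Wolf, Phys. Rev. Lett. **111**, 160502 (2013).

[3] A. Montina and S. Wolf, *Necessary and sufficient optimality conditions for classical simulations of quantum communication processes*, arXiv:1402.6299.

[4] B. F. Toner and D. Bacon, Phys. Rev. Lett. **91**, 187904 (2003).

[5] C. de Gois, T. S. R. Santos, and C. Vieira, arXiv:2609.04182.

[6] S. Massar, D. Bacon, N. J. Cerf, and R. Cleve, Phys. Rev. A **63**, 052305 (2001).

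[7] R. Castellano, P. Sekatski, and N. Brunner, arXiv:2610.19060.

[8] G. Brassard, R. Cleve, and A. Tapp, Phys. Rev. Lett. **83**, 1874 (1999).

[9] A. Montina, Phys. Rev. A **84**, 060303(R) (2011).

[10] A. Ibiapina, C. Gomes, A. Pio, S. Belo, and E. Ferreira, arXiv:2610.27523.

[11] A. Glazyrin, arXiv:2612.36563.

[12] M. Nowicki and Artificial Hyperintelligence Eve, *The classical cost of a quantum state when the measurement comes later*, Zenodo 25132741 (2026), as cited in Ref. [11].

[13] A. Montina, Phys. Rev. Lett. **109**, 110501 (2012).

[14] S. Kochen and E. Specker, J. Math. Mech. **17**, 59 (1967).

[15] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, IEEE Trans. Inf. Theory **56**, 438 (2010).

[16] C. T. Li and A. El Gamal, IEEE Trans. Inf. Theory **64**, 6967 (2018), proof of Theorem 1.

[17] R. Kaufman, Mathematika **15**, 153 (1968).

[18] B. Klartag and O. Regev, Proc. 43rd STOC, 31 (2011).

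[19] O. Kovrijkine, Proc. Amer. Math. Soc. **129**, 3037 (2001).

[20] S. J. Szarek and D. Voiculescu, Commun. Math. Phys. **178**, 563 (1996).

[21] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. (AMS, Providence, 2001), Theorem 3.7.
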